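\documentclass[aps,prl,twocolumn,amsfonts,amssymb]{revtex4}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\title{The Limits of Drift Reversal:\\ Coexistence Times in Three-Strategy Zero-Sum Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Battle of the Sexes, the frequency dependent Moran process stabilizes the mixed equilibrium once the populations are large enough. We determine how far this extends to zero-sum conflicts between two populations of size $N$ with three strategies each, positive fitness, and a unique, completely mixed equilibrium. For fixed payoffs and selection strengths, and a start at the equilibrium, there are exactly two cases. If the two populations have different roles, coexistence lasts for a time exponential in $N$. If they are interchangeable, as in rock-paper-scissors with equal selection strengths, it lasts for a time $\exp[(\sigma+o(1))\sqrt N]$. We express $\sigma$ as an integral over the synchronized oscillations of the two populations and prove that it is always positive. For interchangeable populations with a completely mixed equilibrium, the upper bound $\exp(C\sqrt N)$ holds with any number of strategies.
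\end{abstract}

\maketitle

When two populations coevolve, the fitness of each individual is set by the composition of the other population. If their interests are opposed, the resulting dynamics tends to cycle \cite{ms,hs}. In finite populations \cite{nowak} such cycles eventually end with the loss of a strategy. The time until this happens is commonly used to classify coexistence as unstable, neutral or stable, according to whether it grows logarithmically, as a power, or exponentially with the population size $N$ \cite{antal,edge}.

Traulsen, Claussen, and Hauert \cite{tch} showed that the outcome depends on the microscopic process. The Moran process leads to the adjusted replicator dynamics of Maynard Smith. In the Battle of the Sexes, a zero-sum conflict with two strategies per side, its average drift points towards the mixed equilibrium above a critical population size. Claussen \cite{claussen} calculated this drift reversal and suggested two universality classes, a neutral one and a stable one, with the Moran process in the latter. Cremer, Reichenbach, and Frey \cite{cremer} obtained the corresponding exponential extinction time from a Fokker-Planck approximation and simulations. For rock-paper-scissors within a single population, the extinction time is linear in $N$ in the zero-sum case \cite{rmf}, and a reversed drift again comes with exponential times \cite{ct,schuett}.

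Does the Moran process stabilize every zero-sum conflict with a completely mixed equilibrium in this way? Here we show that it does not, and we find all exceptions with three strategies per side and a unique equilibrium. They include ordinary rock-paper-scissors between two populations, whose standard replicator dynamics was studied in Ref.~\cite{sato}. The exceptions belong to neither class. Their extinction time is a stretched exponential, for which we prove matching upper and lower bounds on the logarithmic scale.

Consider two populations of size $N$ with strategy frequencies $x$ and $y$. When strategy $i$ of the first meets strategy $j$ of the second, the payoffs are $A_{ij}$ and $-A_{ij}$. The fitness $1-w+w\pi$ of an individual with average payoff $\pi$ is proportional to $\Gamma+\pi$, where $\Gamma=(1-w)/w$. We allow different baselines $\Gamma_1,\Gamma_2$, and we assume that the game has a completely mixed equilibrium $(p,q)$. After absorbing the value of the game into the baselines, $Aq=0$ and $A^Tp=0$. Fitness is assumed positive, i.e., $\Gamma_1+A_{ij}>0$ and $\Gamma_2-A_{ij}>0$. With $u=x\cdot Ay$, an offspring of type $i$ replaces an individual of type $j$ at the rates
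\begin{equation}
Nx_ix_j\frac{\Gamma_1+(Ay)_i}{\Gamma_1+u},\qquad
Ny_iy_j\frac{\Gamma_2-(A^Tx)_i}{\Gamma_2-u}
\label{rates}
\end{equation}
in the first and second population. Time is continuous and counted in generations. We write $z=(x,y)$ for a state, $Z_t$ for the process, and $T$ for the first time at which a strategy is extinct in either population.

For $N\to\infty$ one obtains the flow $\Phi_t$ of the adjusted replicator dynamics,
\begin{equation}
\dot x_i=x_i\frac{(Ay)_i-u}{\Gamma_1+u},\qquad
\dot y_j=y_j\frac{u-(A^Tx)_j}{\Gamma_2-u}.
\label{ard}
\end{equation}
The relative entropies $I_1=\sum p_i\ln(p_i/x_i)$ and $I_2=\sum q_j\ln(q_j/y_j)$ satisfy $\dot I_1=u/(\Gamma_1+u)$ and $\dot I_2=-u/(\Gamma_2-u)$. This gives the classical Lyapunov function \cite{ms,hs}
\begin{equation}
G=2\,\frac{\Gamma_1I_1+\Gamma_2I_2}{\Gamma_1+\Gamma_2},\qquad
\dot G=\frac{-2u^2}{(\Gamma_1+u)(\Gamma_2-u)}.
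\label{lyap}
\end{equation}
It vanishes at the equilibrium and is infinite on the boundary.

We call the conflict \emph{symmetric} if $\Gamma_1=\Gamma_2=\Gamma$ and, after reordering the strategies of the second population, $A=-A^T$. The populations are then interchangeable, and we take $q=p$. The diagonal $x=y$ is invariant, and $u=0$ on it. With three strategies and a unique equilibrium, each level $G=g>0$ meets the diagonal in one periodic orbit $x=y=m(t)$. Let $\lambda(g)$ be its largest Floquet exponent transverse to the diagonal, or zero if that exponent is negative. Let $\chi(g)$ be the time average of $\sum_ip_i^2/m_i-1$ on this orbit. We define
\begin{equation}
\sigma=\int_0^\infty\theta_*(g)\,dg,\qquad
\theta_*(g)=\sqrt{\frac{\lambda(g)}{2\chi(g)}}.
\label{sigma}
\end{equation}
Throughout, $A,\Gamma_1,\Gamma_2$ are fixed, $N$ is large, and $c,C$ denote positive constants independent of $N$.

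\medskip
\noindent\textbf{Theorem 1.} \emph{Let each population have three strategies, let $(p,q)$ be the only equilibrium, and let the initial state tend to $(p,q)$ as $N\to\infty$.}

\emph{(a) If the conflict is not symmetric, all interior orbits of Eq.~(\ref{ard}) converge to $(p,q)$, and $e^{cN}\le\E T\le e^{CN}$.}

\emph{(b) If the conflict is symmetric, then $0<\sigma<\infty$ and}
\begin{equation}
\E T=\exp\big[(\sigma+o(1))\sqrt N\big].
\end{equation}
\emph{Moreover, $N^{-1/2}\ln T\to\sigma$ in probability.}

\medskip
\noindent\textbf{Theorem 2.} \emph{In every symmetric conflict with a completely mixed equilibrium, with any number of strategies and any initial state, $\E T\le e^{C\sqrt N}$.}
\medskip

The sign of the average drift does not detect this behavior. For ordinary rock-paper-scissors, the analogue of the observable in Ref.~\cite{tch} is $H=-\prod_ix_iy_i\propto-e^{-3G}$. By Eq.~(\ref{lyap}), its drift averaged over all states is negative for large $N$, just as in the Battle of the Sexes.

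The origin of $\sqrt N$ can be seen heuristically. Noise can increase $G$ unopposed only while the populations are synchronized. Synchrony survives for a time $t$ with probability about $e^{-\lambda t}$ \cite{kifer}, and during that time $G$ diffuses by $\Delta$ with probability about $e^{-N\Delta^2/(8\chi t)}$. The best choice of $t$ gives $e^{-\theta_*\Delta\sqrt N}$. A similar balance governs quantum tunneling along a degenerate potential well \cite{helffer}. To prove the theorems, we must identify all orbits on which $u$ vanishes, show that synchrony is unstable, and control the process up to the boundary.

\medskip
{\em The Langevin approximation} is needed only over bounded times $\tau$. First, the exponential martingale inequality and Gronwall's lemma give the standard estimate \cite{bw}
\begin{equation}
\Prob\Big(\sup_{t\le\tau}|Z_t-\Phi_tZ_0|\ge r\Big)\le Ce^{-cNr^2}
\label{conc}
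\end{equation}
for all $r>0$. Second, a type with $n\le N/2$ individuals loses members at a rate at least $cn$ and gains them at a rate at most $Cn$. Requiring $n$ consecutive losses shows that
\begin{equation}
\Prob(T\le n)\ge e^{-Cn}
\label{kill}
\end{equation}
from any state containing such a type.

Third, we need a Gaussian approximation that remains valid near the boundary. Put $\eps=N^{-1/2}$. We use the coordinates $\sqrt z=(\sqrt{x_i},\sqrt{y_j})$, which lie on a product of two spheres. The word \emph{distance} always refers to these coordinates. In them, Eq.~(\ref{ard}) is a vector field $F$ that is smooth up to the boundary.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let the initial states $z_N$ converge to $z$, possibly on the boundary, and let the number of individuals of each type tend to infinity. Then $(\sqrt{Z_t}-\sqrt{\Phi_tz_N})/\eps$ converges in law on $[0,\tau]$ to the solution of}
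\begin{equation}
d\zeta=F'\zeta\,dt+dW,\qquad\zeta_0=0.
\label{lna}
\end{equation}
\emph{Here $W$ is a Gaussian martingale whose covariance rate $B$ is positive definite on every tangent space, and $F',B$ are evaluated along the orbit of $z$.}

\emph{Proof.} A birth or death of a type with $n_i$ individuals changes $\sqrt{x_i}$ by $\pm\frac12\eps n_i^{-1/2}[1+O(1/n_i)]$, and occurs at a rate $O(n_i)$. While all $n_i$ are large, the jumps are therefore $o(\eps)$, the drift is $F+o(\eps)$, and the covariance rate is $\eps^2[B+o(1)]$. The matrix $B$ is block diagonal, with first block
\[
v\cdot Bv=\frac14\sum_{i,j}\frac{\Gamma_1+(Ay)_i}{\Gamma_1+u}
\big(\sqrt{x_j}\,v_i-\sqrt{x_i}\,v_j\big)^2 .
\]
This is continuous up to the boundary and at least $c|v|^2$ for $v\perp\sqrt x$. The second block is analogous.

Stop the process when a coordinate deviates from its deterministic value by half of that value. The inequalities of Doob and Gronwall bound the stopped deviation by $O(\eps)$ in probability. The deterministic coordinates decay at most exponentially, so they remain much larger than $\eps$, and the probability of stopping tends to zero. The martingale central limit theorem \cite{ek} and linearization of $F$ give Eq.~(\ref{lna}). \done

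\medskip
{\em Conflicts without symmetry} are governed by the following rigidity property. The idea of examining an orbit at complex infinity is borrowed from work on Saari's conjecture in celestial mechanics \cite{moeckel}.

\medskip
\noindent\textbf{Lemma 2.} \emph{In the setting of Theorem 1, suppose that $u=0$ during a time interval on an interior orbit other than $(p,q)$. Then the conflict is symmetric and the orbit lies on the diagonal.}

\emph{Proof.} By analyticity, $u=0$ at all times, so that
\begin{equation}
\Gamma_1\dot x_i=x_i(A\eta)_i,\qquad\Gamma_2\dot y_j=-y_j(A^T\xi)_j.
\label{lv}
\end{equation}
Here $\xi=x-p$ and $\eta=y-q$ lie in the plane $\Pi$ of vectors with zero sum. Since the equilibrium is unique, $A$ and $A^T$ are injective on $\Pi$. Both $I_1$ and $I_2$ are constant, and by Eq.~(\ref{lv}) one vanishes only if the other does. Hence $\xi$ and $\eta$ never vanish, and $\xi$ runs around a closed convex curve that encloses the origin.

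Define an isomorphism $L$ of $\Pi$ by $AL\xi=p\times\xi$. Then $u=\xi\cdot A\eta=0$ means that $\eta=kL\xi$ for a scalar function $k(t)$. The equation $\dot u=0$ becomes
\begin{equation}
k^2(Q_1+P_1)=Q_2+kP_2,
\label{quad}
\end{equation}
where $Q_1,Q_2$ are the quadratic and $P_1,P_2$ the cubic parts of
\begin{align*}
Q_1+P_1&=\Gamma_1^{-1}\textstyle\sum_i(p+\xi)_i\,(p\times\xi)_i^2,\\
Q_2+P_2&=\Gamma_2^{-1}\textstyle\sum_j(q+L\xi)_j\,(A^T\xi)_j^2 .
\end{align*}
Both $Q_1$ and $Q_2$ are positive definite. When $q+L\xi$ is a pure strategy, the second sum equals $(\xi\cdot AL\xi)^2=0$, so $P_2\not\equiv0$. By Eq.~(\ref{quad}), the field generated over $\mathbb C$ by the functions $\xi_1(t),\xi_2(t),k(t)$ has transcendence degree one or two. We show that $k$ is constant in both cases.

In degree one, this is the field of meromorphic functions on a compact Riemann surface, and $dt$ is a meromorphic differential. Equation (\ref{lv}) gives $\sum q_j\,dy_j/y_j=0$. Thus $\sum q_j\ln|y_j|$ is constant on the surface. Its value on the real orbit is less than $\sum q_j\ln q_j$, so $\eta$ has no zero on the surface. At a zero of $k$, the pole orders of $\xi$ and $\eta$ would therefore satisfy $n_\xi>n_\eta\ge0$. Some $dx_i/x_i$ has a pole there, so by Eq.~(\ref{lv}) the order of $dt$ is at most $n_\eta-1$. But then some $dy_j/y_j$ has a pole of order at least $n_\xi-n_\eta+1\ge2$, which is impossible for a logarithmic differential. Hence $k$ has no zero and is constant.

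In degree two, $k$ is an algebraic function of the independent variables $\xi_1,\xi_2$. Equation (\ref{lv}), with $\dot y=(\partial y/\partial\xi)\dot\xi$, then holds on each of its branches. Take a narrow complex cone on whose closure $P_2$ and all $(A^T\xi)_j$ vanish only at the origin. Far out in this cone, Eq.~(\ref{quad}) has a root $k_-\sim-Q_2/P_2$. For this root $y$ is bounded and holomorphic, so $\partial y/\partial\xi=O(1/|\xi|)$ and $\dot\xi=O(|\xi|)$. Thus $\dot y$ is bounded. However, $\sum y_j=1$ forces $\max_j|y_j(A^T\xi)_j|\to\infty$. So $k_-$ is not a branch of $k$, and Eq.~(\ref{quad}) is reducible.

Its discriminant $P_2^2+4Q_2P_1+4Q_1Q_2$ is therefore a square $(P_2+Q)^2$, with $Q$ a quadratic form. The terms of degree four give $Q^2=4Q_1Q_2$. Since $Q_1$ and $Q_2$ have no repeated factors, $Q=2k_0Q_1$ and $Q_2=k_0^2Q_1$ for a constant $k_0\ne0$. The terms of degree five give $P_2=k_0P_1$. The roots of Eq.~(\ref{quad}) are thus $k_0$ and $k_-$, and $k=k_0$.

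Now that $k$ is constant, Eq.~(\ref{lv}) expresses $\dot y-kL\dot x$ as a polynomial of degree at most two in $\xi$. It vanishes at the origin and on a curve enclosing the origin, and hence identically. So the whole plane $\eta=kL\xi$ is invariant under Eq.~(\ref{lv}), as is each line $y_j=0$ in it. Away from the lines $x_i=0$, the flow on this plane has no fixed point except $x=p$, and it conserves $\sum p_i\ln|x_i|$. This function is strictly concave on segments avoiding those lines. Consequently each line $y_j=0$ is one of the lines $x_i=0$. As $\sum x_i=\sum y_j=1$, the plane is $y=x$ after reordering. Then $x\cdot Ax\equiv0$ gives $A=-A^T$, and $\dot x=\dot y$ gives $\Gamma_1=\Gamma_2$. \done

\medskip
\emph{Proof of Theorem 1(a).} By Lemma 2, $G$ decreases strictly on every interior orbit except the equilibrium. This gives global convergence, and it shows that the maximum of $G\circ\Phi_1$ on $\{G\le1\}$ is less than one. By Eq.~(\ref{conc}), a process in $\{G\le1\}$ is there again one generation later, except with probability $Ce^{-cN}$. This proves the lower bound. The upper bound follows from Eq.~(\ref{kill}) for the rarest type. \done

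\medskip
{\em Symmetric conflicts} leave a cheaper route to extinction. Call $z_0,\dots,z_n$ a \emph{chain} if each $z_{k+1}$ is within distance $\eps$ of $\Phi_1z_k$. These points need not be lattice states.

\medskip
\noindent\textbf{Lemma 3.} \emph{Let the process start within distance $\eps$ of $z_0$. With probability at least $c^{n+1}$, either it is within distance $\eps$ of $z_n$ at time $n$, or $T\le n+C$. If $z_n$ is on the boundary, then $\Prob(T\le n+C)\ge c^{n+1}$. The constants do not depend on the chain.}

\emph{Proof.} If $Z_k$ is within distance $\eps$ of $z_k$, then $\Phi_1Z_k$ is within distance $C\eps$ of $z_{k+1}$. We claim that there is an $n_0$ such that $Z_{k+1}$ is then within distance $\eps$ of $z_{k+1}$ with probability at least $c$, provided that every type has at least $n_0$ individuals. Otherwise there would be examples in which all these numbers diverge and the probability tends to zero. Along a subsequence, the states and the rescaled displacements of the targets converge. This contradicts Lemma 1, because $\zeta_1$ has a positive density on the tangent space.

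If some type has fewer than $n_0$ individuals, we apply Eq.~(\ref{kill}) instead. This case includes all states within distance $\eps$ of the boundary. \done

\medskip
\emph{Proof of Theorem 2.} Jensen's inequality gives $\sum p_i^2/x_i\ge e^{I_1}$. The gradient of $G$ on the product of spheres therefore obeys
\[
|\nabla G|^2=4\sum_i\Big(\frac{p_i^2}{x_i}+\frac{p_i^2}{y_i}\Big)-8\ge8(e^{G/2}-1).
\]
Hence $R(G)=\arccos e^{-G/4}$, which takes values in $[0,\pi/2]$, satisfies $|\nabla R|\ge1/\sqrt2$ for $0<G<\infty$.

A descending chain alternates $\Phi_1$ with a move of length $\eps$ down a gradient line, and ends on reaching the equilibrium. An ascending chain does the same up the gradient lines in the diagonal, and ends on reaching the boundary. From the equilibrium, its first move is in any diagonal direction. The gradient is tangent to the diagonal by symmetry. The flow never increases $G$ and conserves it on the diagonal. So either kind of chain passes between levels $g$ and $g'$ in at most $\sqrt{2N}\,|R(g)-R(g')|+2$ steps. By Lemma 3, the process follows it, or loses a strategy on the way, with probability at least
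\begin{equation}
c\exp\big[-C\sqrt N\,|R(g)-R(g')|\big].
\label{steer}
\end{equation}
Descending to the equilibrium and ascending to the boundary gives $\Prob(T\le C\sqrt N)\ge e^{-C\sqrt N}$ from every state. The Markov property now bounds $\E T$. \done

\medskip
{\em Rock-paper-scissors} is the setting of Theorem 1(b), which we assume from now on. With indices modulo three, we can write $A_{k+1,k}=-A_{k,k+1}=a_k$, where $0<a_k<\Gamma$. Put $m=(x+y)/2$ and $d=x-y$. As usual in the study of synchronization \cite{pecora}, we linearize in $d$. Let $\ell_i=d_i/m_i$, taken modulo a common additive constant. Then $d=S\ell$ with $S={\rm diag}(m)-mm^T$, the linearized payoff is $u=d\cdot Am$, and
\begin{equation}
\begin{split}
\Gamma\dot m_i&=m_i(Am)_i,\\
\Gamma\dot\ell&=-AS\ell-\frac2\Gamma\,(Am\cdot S\ell)\,Am .
\end{split}
\label{trans}
\end{equation}
The second equation is two-dimensional. Its trace is nonpositive, since ${\rm tr}(AS)=0$ and $S$ is positive semidefinite. Hence at most one Floquet exponent is positive. The coefficients are bounded, so $\lambda(g)$ is bounded as well as continuous. Together with $\chi(g)\ge e^{g/2}-1$, this shows that $\sigma<\infty$.

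\medskip
\noindent\textbf{Lemma 4.} \emph{For all sufficiently large $g$, $\lambda(g)>0$. In particular, $\sigma>0$.}

\emph{Proof.} Divide the orbit into three arcs according to which $m_i$ is smallest. On the arc where this is $m_3$, we have $m_3\le e^{-g/2}$, while all $m_i\ge e^{-Cg}$. The variable $s=m_2/(m_1+m_2)$ runs from $o(1)$ to $1-o(1)$ according to $\Gamma\dot s=[a_1+O(m_3)]s(1-s)$. This takes a time $O(g)$. Setting $m_3=0$ thus changes the coefficients of the equation for $\ell$ by terms whose absolute time integral is $O(ge^{-g/2})$. As $g\to\infty$, the transfer matrix of the arc therefore converges to that of
\begin{align*}
\frac{d\alpha}{ds}&=-\kappa_1\alpha,\\
\frac{d\beta}{ds}&=-\frac{\alpha}{a_1}\Big[a_2(1+\kappa_1s)+(a_1+a_3)\big(1-\kappa_1(1-s)\big)\Big]
\end{align*}
on $0\le s\le1$. Here $\alpha=\ell_2-\ell_1$, $\beta=\ell_3-\ell_2$, and $\kappa_k=2a_k/\Gamma<2$.

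Let $\rho_k=e^{-\kappa_k}$ and $\phi_k=(1-\rho_k)/\kappa_k$, and let $\alpha_k$ be the value of $\ell_{k+1}-\ell_k$ at the start of the $k$th arc. At that moment $\ell_{k+2}-\ell_{k+1}=-\alpha_k-\rho_{k-1}\alpha_{k-1}$. Integration yields
\begin{align}
\alpha_{k+1}&=-t_k\alpha_k-\rho_{k-1}\alpha_{k-1},\label{rec}\\
t_k\kappa_k&=2(1-\rho_k)+(2\phi_k-\rho_k)\kappa_{k+1}+(2\phi_k-1)\kappa_{k-1}.\nonumber
\end{align}
We claim that $\Delta_k=t_k\kappa_k-\kappa_{k+1}-\rho_{k-1}\kappa_{k-1}$ is positive. Convexity of the exponential gives $2\phi_k\le1+\rho_k$. Using also $\kappa_{k+1}<2$ and $1-\rho_{k-1}\ge\frac25\kappa_{k-1}$, we find
\begin{align*}
\Delta_k&\ge4(\phi_k-\rho_k)+\tfrac25\kappa_{k-1}^2-2(1-\phi_k)\kappa_{k-1}\\
&\ge4(\phi_k-\rho_k)-\tfrac52(1-\phi_k)^2 .
\end{align*}
The ratio $(\phi_k-\rho_k)/(1-\rho_k)$ is the mean of $s\in[0,1]$ under the weight $e^{-\kappa_ks}$. It decreases with $\kappa_k$ and equals $\frac12-\frac1{e^2-1}>\frac13$ at $\kappa_k=2$. Thus $\Delta_k>\frac43(1-\rho_k)-\frac{10}9(1-\rho_k)^2>0$.

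For $r_k=(-1)^k\alpha_k/\kappa_k$, Eq.~(\ref{rec}) now shows that $r_k\ge r_{k-1}>0$ implies $r_{k+1}\ge(1+\Delta_k/\kappa_{k+1})r_k$. The limiting monodromy matrix therefore has spectral radius greater than one, and so does the monodromy matrix for large $g$. \done

\medskip
For equal payoffs and weak selection, for example, Eq.~(\ref{rec}) tends to $\alpha_{k+1}=-4\alpha_k-\alpha_{k-1}$. A small lag between the populations then grows by a factor $2+\sqrt3$ each time a new strategy takes over. Any such lag causes $G$ to decrease:

\medskip
\noindent\textbf{Lemma 5.} \emph{On each shell $0<g_0\le G(z)\le g_1<\infty$, we have $\int_0^1u(\Phi_tz)^2dt\ge c|d|^2$.}

\emph{Proof.} Off the diagonal, the integral is positive by Lemma 2. By compactness, it remains to show that its Hessian in $d$ is positive definite on the diagonal. A null direction would make the linearizations of both $u$ and $\dot u$ vanish at time zero. The first condition makes $d$ parallel to $x-p$. On the line $y-p=k(x-p)$ we have $\Gamma\dot u=\sum_i(k^2x_i-y_i)(Ax)_i^2$. The derivative at $k=1$ is $\sum_i(x_i+p_i)(Ax)_i^2>0$, so the second condition forces $d=0$. \done

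\medskip
We also need the fluctuations of $G$. Let $\mathcal L$ be the generator of the process and $D=\nabla G\cdot B\nabla G$. On the diagonal,
\[
D=2\sum_{i,j}m_im_j\Big(1+\frac{(Am)_i}{\Gamma}\Big)\Big(\frac{p_i}{m_i}-\frac{p_j}{m_j}\Big)^2 .
\]
This equals $4f-2\dot f$ with $f=\sum p_i^2/m_i-1$. Along the orbit at level $g$, therefore,
\begin{equation}
\int_0^\tau D\,dt=4\chi(g)\tau+O(1).
\label{var}
\end{equation}
On compact interior sets and for $1\le|s|=O(\sqrt N)$, Taylor expansion gives
\begin{equation}
e^{-sG}\mathcal Le^{sG}=s\dot G+\frac{s^2D}{2N}+O\Big(\frac{|s|}N+\frac{|s|^3}{N^2}\Big).
\label{gen}
\end{equation}

\medskip
\noindent\textbf{Lemma 6.} \emph{The process leaves a shell $0<g_0<G<g_1<\infty$ within time $N^2$, except with probability $e^{-cN}$. If initially $G\le g_1-1$, it leaves downwards with probability at least $c$.}

\emph{Proof.} On the shell, $D\ge c$ and $\dot G\le0$. For a large constant $K$, Eq.~(\ref{gen}) gives $\mathcal Le^{-KG}\ge c/N$. Optional stopping yields the second claim and bounds the mean exit time by $CN$. The first claim follows by iterating Markov's inequality. \done

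\medskip
{\em The lower bound} on $T$ comes from the cost of crossing the levels at which synchrony is unstable.

\medskip
\noindent\textbf{Lemma 7.} \emph{Let $0<\theta<\theta_*(g)$. There is an open interval $J\ni g$ with the following property. For $[b,b']\subset J$, a process starting at $G\le b+O(1/N)$ reaches $G\ge b'$ within time $N^2$ with probability at most $\exp[-(\theta(b'-b)-o(1))\sqrt N]$.}

\emph{Proof.} Choose $0<\nu<1$ and a short interval $J$ such that $\nu\lambda-2\theta^2\chi\ge c$ on a neighborhood of its closure $\bar J$. On the diagonal orbits at these levels, let $h(m)$ be the unit left eigenvector of the transverse monodromy matrix for the unstable multiplier. It is smooth up to sign. Over a time $t$, the linearized flow multiplies $V=|h(m)\cdot d|$ by a factor $\mu_t(m)$, where $ce^{\lambda t}\le\mu_t\le Ce^{\lambda t}$. For all other $m$ we set $V=0$.

Let $\hat G$ be a smooth nondecreasing function of $G$ that equals $G$ for $G\le g+1$ and is constant for large $G$. Define
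\[
\psi=(1+V/\eps)^{-\nu},\qquad U=e^{\theta\sqrt N\hat G}\psi .
\]
Note that $c\eps\le\psi\le1$. We claim that, for a suitable fixed $\tau\ge1$ and all large $N$,
\begin{equation}
\E_zU(Z_\tau)\le U(z)\qquad\text{whenever }G(z)\in\bar J.
\label{super}
\end{equation}

Let $\tilde\E$ refer to the tilted process, in which the rate of a jump that changes $\hat G$ by $\Delta$ is multiplied by $e^{\theta\sqrt N\Delta}$. The change of measure gives
\begin{equation}
\frac{\E_zU(Z_\tau)}{U(z)}=\tilde\E_z\Big[e^{\int_0^\tau\Lambda(Z_t)dt}\,\frac{\psi(Z_\tau)}{\psi(z)}\Big],
\label{tilt}
\end{equation}
where $\Lambda=e^{-\theta\sqrt N\hat G}\mathcal Le^{\theta\sqrt N\hat G}$. Since $\hat G$ is smooth and nonincreasing along the flow, $\Lambda\le C$ everywhere. For $G\le g+\frac12$, Eqs.~(\ref{lyap}) and (\ref{gen}) give
\begin{equation}
\Lambda\le-c\sqrt Nu^2+\tfrac12\theta^2D+O(\eps).
\label{Lam}
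\end{equation}
The tilt changes the rates by factors $1+O(\eps)$. Thus Eq.~(\ref{conc}) still holds, and Eq.~(\ref{lna}) merely acquires the drift $\theta B\nabla G$. On the diagonal, this drift has no $d$ component by symmetry.

Suppose first that $|d|>N^{-1/5}$. Except with probability $Ce^{-c\sqrt N}$, the tilted path stays within $N^{-1/4}$ of the flow. Lemma 5 and Eq.~(\ref{Lam}) then give $\int_0^\tau\Lambda\,dt\le C\tau-cN^{1/10}$. The ratio of the $\psi$'s is at most $C\sqrt N$, so Eq.~(\ref{tilt}) tends to zero uniformly.

For $|d|\le N^{-1/5}$, it suffices by compactness to consider sequences $z_N$ that converge to a diagonal point and for which $v_N=V(z_N)/\eps$ has a limit $v\in[0,\infty]$. By symmetry, the $d$ component of $\Phi_\tau$ is odd in $d$ and its $m$ component is even. Hence
\[
V(\Phi_\tau z_N)=\mu_\tau V(z_N)+O(|d|^3),
\]
and the error is $O(N^{-3/5})=o(\eps)$. By Eq.~(\ref{lna}), the noise adds $\mu_\tau\gamma\mathcal N$ to $h\cdot d/\eps$ in the limit. Here $\mathcal N$ is a standard normal variable and $\gamma^2$ is comparable to $\int_0^\tau\mu_t^{-2}dt$. In particular, $\gamma$ is bounded above and below independently of $\tau\ge1$.

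If $v<\infty$, the mean of $\psi(Z_\tau)/\psi(z_N)$ therefore has a limit of at most
\[
\mu_\tau^{-\nu}(1+v)^\nu\,\E|v+\gamma\mathcal N|^{-\nu}\le C\mu_\tau^{-\nu},
\]
where we used $\nu<1$. If $v=\infty$, the ratio is $\mu_\tau^{-\nu}+o(1)$ unless the deviation from the flow exceeds $\eps\sqrt{v_N}$. By Eq.~(\ref{conc}), that event contributes at most $C(1+v_N)e^{-cv_N}\to0$. In both cases, Eqs.~(\ref{var}) and (\ref{Lam}) bound the upper limit of Eq.~(\ref{tilt}) by $Ce^{(2\theta^2\chi-\nu\lambda)\tau}$, with $C$ independent of $\tau$ and of the sequence. A large $\tau$ proves Eq.~(\ref{super}).

For $G(z)\le b$, Eq.~(\ref{tilt}) gives $\E_zU(Z_\tau)\le Ce^{\theta b\sqrt N}$. Now observe the process at multiples of $\tau$, and stop when $G\ge b'-N^{-1/8}$. Up to time $N^2$, the mean of the stopped $U$ is at most $CN^2e^{\theta b\sqrt N}$. On stopping, $U\ge e^{(\theta b'-o(1))\sqrt N}$, so Markov's inequality bounds the probability of stopping as required. By Eq.~(\ref{conc}), reaching $b'$ between observations without having stopped has probability at most $CN^2e^{-cN^{3/4}}$. \done

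\medskip
Fix $\delta>0$. By continuity of $\theta_*$ and compactness, there are finitely many disjoint intervals $[b_k,b_k']$ to which Lemma 7 applies with constants $\theta_k$, and for which $\sum_k\theta_k(b_k'-b_k)\ge\sigma-\delta$. Choose $g_0>0$ below and $g_1$ above all of them.

Extinction requires an excursion from level $g_0$ to level $g_1$ without return. By Lemma 6, we may assume that it lasts at most $N^2$, up to an error $e^{-cN}$. It must cross all the intervals in turn. By the strong Markov property, each excursion therefore succeeds with probability at most $e^{-(\sigma-\delta-o(1))\sqrt N}$. The mean number of jumps by time $t$ is at most $2Nt$, and this bounds the mean number of excursions. Thus
\begin{equation}
\Prob(T\le t)\le2Nt\,e^{-(\sigma-\delta-o(1))\sqrt N}.
\label{lower}
\end{equation}

\medskip
{\em The upper bound} follows by climbing along the diagonal at the optimal speed. Call a state \emph{synchronized} if it is within distance $\eps$ of the diagonal.

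\medskip
\noindent\textbf{Lemma 8.} \emph{Let $g>0$ and $\theta>\theta_*(g)$. There are $\tau,v>0$ and an open interval $J\ni g$ such that the following holds for large $N$. From a synchronized state with $G\in J$, with probability at least $e^{-\theta v}$, the state at time $\tau$ is synchronized and $G$ has increased by more than $v\eps$.}

\emph{Proof.} Consider synchronized states that converge to a point at level $g$, with $d/\eps\to d_0$. Then $|d_0|\le C$, and the flow changes $G$ only by $O(\eps^2)$. By Lemma 1, the increment of $G/\eps$ and the final value of $d/\eps$ are jointly Gaussian in the limit. Their noise terms are respectively even and odd under exchange of the populations, so they are independent.

Since $\dot G$ vanishes to second order on the diagonal, the first variable is $\int_0^\tau\nabla G\cdot dW$. Its variance is given by Eq.~(\ref{var}). It exceeds $v=4\theta\chi\tau$ with probability $e^{-2\theta^2\chi\tau-o(\tau)}$ as $\tau\to\infty$.

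Let $M_{\tau,t}$ be the transverse linearized flow from time $t$ to time $\tau$. The second variable has mean $M_{\tau,0}d_0$, and its covariance $\Sigma$ is comparable, as a quadratic form, to $\int_0^\tau M_{\tau,t}M_{\tau,t}^Tdt$. The last and the first unit of time give $\Sigma\ge c\mathbf 1$ and $\Sigma\ge cM_{\tau,0}M_{\tau,0}^T$. The exponent in its Gaussian density is therefore bounded on the unit disk, uniformly in $\tau$. At most one Floquet exponent is positive, so $\det\Sigma\le e^{2\lambda\tau+o(\tau)}$. The final state is thus synchronized with limiting probability at least $e^{-\lambda\tau-o(\tau)}$.

These estimates are uniform in $d_0$ and in the starting point on the orbit. As $\lambda<2\theta^2\chi$, their product exceeds $2e^{-\theta v}$ for a large fixed $\tau$. If no interval $J$ worked for all large $N$, a convergent subsequence of counterexamples would contradict this bound. \done

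\medskip
Fix $\delta>0$, and choose $0<g_0<g_1$ with $R(g_0)<\delta$ and $R(g_1)>\pi/2-\delta$. From an arbitrary state, consider the following route, which ends early if a strategy is lost.

(i) If $G>g_1$, follow a descending chain to level $g_1$.

(ii) Reach $G\le g_0$ within time $N^2$. By Lemma 6 for the shell $g_0<G<g_1+2$, the probability is bounded below independently of $N$.

(iii) Follow a chain down to the equilibrium and up the diagonal to level $g_0$. The state is now synchronized, with $G>g_0/2$.

(iv) Apply Lemma 8 repeatedly until $G\ge g_1$.

(v) Follow an ascending chain to the boundary.

By Eq.~(\ref{steer}), stages (i), (iii), and (v) together have probability at least $e^{-C\delta\sqrt N}$, with $C$ independent of $\delta$. For stage (iv), partition $[g_0/2,g_1]$ into finitely many intervals, on each of which Lemma 8 applies with a constant $\theta\le\theta_*+\delta/g_1$. An interval of length $l$ takes at most $l\sqrt N/v+1$ steps, and contributes a factor at least $e^{-\theta l\sqrt N-O(1)}$. So stage (iv) has probability at least $e^{-(\sigma+\delta)\sqrt N-O(1)}$. The whole route takes less than time $2N^2$, and the Markov property gives
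\begin{equation}
\E T\le2N^2e^{(\sigma+C\delta)\sqrt N}.
\label{upper}
\end{equation}
Since $\delta$ is arbitrary, Eqs.~(\ref{lower}) and (\ref{upper}), together with Markov's inequality, prove Theorem 1(b). \done

\medskip
{\em In conclusion,} among three-strategy zero-sum conflicts with a unique, completely mixed equilibrium, the Moran process gives exponentially long coexistence exactly when the two populations are not interchangeable. Interchangeable populations can oscillate in synchrony, and then the normalization by average fitness provides no damping. They still coexist for longer than any power of $N$, because synchrony is always unstable at large amplitude. Thus the stabilization found in Ref.~\cite{tch} extends to all these games in the weaker form $\E T\ge e^{c\sqrt N}$, and the exponent $1/2$ cannot be improved.

Symmetric conflicts are exceptional among all payoff matrices, but they arise whenever two identical populations play the same symmetric zero-sum game against each other. For more than three strategies we have proved only the upper bound. We have also kept the parameters fixed as $N\to\infty$, so the crossover between the two laws in nearly symmetric conflicts remains to be determined.

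\begin{thebibliography}{99}
\bibitem{ms} J.~Maynard Smith, \emph{Evolution and the Theory of Games} (Cambridge University Press, Cambridge, 1982).
\bibitem{hs} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, Cambridge, 1998).
\bibitem{nowak} M.~A. Nowak, A.~Sasaki, C.~Taylor, and D.~Fudenberg, Nature \textbf{428}, 646 (2004).
\bibitem{antal} T.~Antal and I.~Scheuring, Bull. Math. Biol. \textbf{68}, 1923 (2006).
\bibitem{edge} J.~Cremer, T.~Reichenbach, and E.~Frey, New J. Phys. \textbf{11}, 093029 (2009).
\bibitem{tch} A.~Traulsen, J.~C. Claussen, and C.~Hauert, Phys. Rev. Lett. \textbf{95}, 238701 (2005).
\bibitem{claussen} J.~C. Claussen, Eur. Phys. J. B \textbf{60}, 391 (2007); arXiv:0712.4224.
\bibitem{cremer} J.~Cremer, T.~Reichenbach, and E.~Frey, Eur. Phys. J. B \textbf{63}, 373 (2008); arXiv:0709.0225.
\bibitem{rmf} T.~Reichenbach, M.~Mobilia, and E.~Frey, Phys. Rev. E \textbf{74}, 051907 (2006).
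\bibitem{ct} J.~C. Claussen and A.~Traulsen, Phys. Rev. Lett. \textbf{100}, 058104 (2008).
\bibitem{schuett} M.~Sch\"utt and J.~C. Claussen, arXiv:1003.2427.
\bibitem{sato} Y.~Sato, E.~Akiyama, and J.~D. Farmer, Proc. Natl. Acad. Sci. USA \textbf{99}, 4748 (2002).
\bibitem{kifer} Y.~Kifer, J. Differential Equations \textbf{37}, 108 (1980).
\bibitem{helffer} B.~Helffer and J.~Sj\"ostrand, Ann. Inst. H. Poincar\'e Phys. Th\'eor. \textbf{46}, 353 (1987).
\bibitem{bw} M.~Bena\"{\i}m and J.~W. Weibull, Econometrica \textbf{71}, 873 (2003); R.~W.~R. Darling and J.~R. Norris, Probab. Surveys \textbf{5}, 37 (2008).
\bibitem{ek} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence} (Wiley, New York, 1986), Theorem 7.1.4. We use the following form: martingales starting at zero, whose jumps tend uniformly to zero and whose predictable covariations converge in probability to a continuous deterministic function, converge in law to the Gaussian martingale with that covariance. The interior case of Lemma 1 is essentially the central limit theorem in Chapter 11 of that book.
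\bibitem{moeckel} R.~Moeckel, Trans. Amer. Math. Soc. \textbf{357}, 3105 (2005).
\bibitem{pecora} L.~M. Pecora and T.~L. Carroll, Phys. Rev. Lett. \textbf{80}, 2109 (1998).
\end{thebibliography}

\end{document}
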